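\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks[1]

\begin{document}

\title{A Lower Bound on Age-of-Information and the Limits of Offloading in FCFS Mobile Edge Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Age-of-information (AoI) measures how stale the latest processed status is. In mobile edge computing (MEC), a message crosses a channel and then a server. Kuang, Gong, Chen and Ma calculated the average AoI of this tandem for a zero-wait source and exponential times. They found that remote computing beats local computing only if the local computing rate is at most about $0.37$ times the remote one. In this paper, we study how far other generation policies can improve these results. The nodes are first-come-first-served (FCFS) and lossless, and the packets are iid with finite service-time variance. We derive an explicit lower bound on the average AoI of every generation policy, for any joint distribution of transmission time and computing time. When the two times are independent, a periodic source without feedback is within a factor $1.264$ of the bound. For any number of independent nodes, it is within a factor $3/2$ of the optimum. We also find the exact region of rates in which a source without server feedback can match local computing for every workload distribution. Inside the region, a periodic source with constant transmission time succeeds. Outside it, no such source succeeds over any iid channel independent of the workload. As the channel becomes fast, the admissible ratio of computing rates tends to $0.791$.
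\end{abstract}

\section{Introduction}
A controller that acts on images or other raw measurements can use a status update only after it has been processed. The freshness of the processed status is measured by the age-of-information (AoI) \cite{Kaul}. Mobile edge computing (MEC) moves the processing to a faster server, at the price of a transmission and a second queue. Kuang, Gong, Chen and Ma \cite{Kuang} modeled this as a two-node first-come-first-served (FCFS) tandem. They obtained its average AoI for independent exponential times and a source that transmits whenever the channel is free. Even at the best transmission rate, their remote scheme wins only if the local processor has at most about $0.37$ of the server's speed.

For a single node, the best generation policy is known. Waiting was shown to help in \cite{Yates}, and the minimum average AoI was determined in \cite{Sun}. Ref.~\cite{Talak} showed that periodic generation is the best renewal input to an exponential FCFS server. Near-optimal policies for one forward queue with queued acknowledgements were designed in \cite{Wang}. For several nodes, \cite{Bedewy} optimized the service discipline for given generation times. In the MEC setting, partial computing was analyzed in \cite{KuangJ}, and packet management in \cite{GongR,Zou}.

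Less is known about the best generation policy for the tandem. Ref.~\cite{GongJ} treated the offline problem, in which all service times are known in advance. The closest works are those of Zhu and Gong. In \cite{ZhuP}, they found an optimal policy for the peak AoI. For the average AoI, \cite{ZhuA} found the best policy among those that keep one packet in the system, proposed heuristic pipelined policies, and compared them with a numerically computed offline bound. We know of no published formula that bounds the optimal average AoI of the tandem while accounting for the interaction of its nodes. Such a bound is needed to tell which limitations in \cite{Kuang} come from the zero-wait policy and which come from the system.

In this paper, we keep the lossless FCFS nodes of \cite{Kuang} and allow general iid packets with finite variance. We show that the tandem is bounded on both sides by a single queue. Its service time is the smallest spacing at which a packet never waits for its predecessor. The lower bound holds for every generation policy. The upper bound holds for periodic generation when the service times of a packet are independent or positively dependent. We deduce constant-factor guarantees for two nodes and for any number of independent nodes. We then determine the rates at which offloading without server feedback can match local computing for every workload, when the channel distribution is the most favorable one. At the best operating point of \cite{Kuang}, the lower bound shows that no generation policy reduces the average AoI by more than $20\%$.

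\section{Model and Formulation}
\subsection{Local computing and remote computing model}
In remote computing, packet $i$ needs transmission time $Y_i$ and then computing time $S_i$. Local computing is the special case in which $Y_i$ is the local computing time and $S_i=0$. As in \cite{Kuang}, $\mu_l$, $\mu_t$ and $\mu_s$ are the reciprocals of the mean local computing, transmission and remote computing times, and
\begin{equation}
\rho_c=\mu_l/\mu_s,\qquad \rho_s=\mu_t/\mu_s .
\end{equation}
Since the source may wait, $\rho_s\ge1$ is allowed.

\subsection{Unified model}
Consider $K$ nodes in tandem, initially empty. Each node is FCFS, non-preemptive and work-conserving, and has an infinite queue. No packet is discarded. Packet $i$ has nonnegative service times $s_i=(s_i^1,\dots,s_i^K)$, so that $s_i=(Y_i,S_i)$ for $K=2$. The vectors $s_i$ are iid with finite second moments. Write
\[
s^{[k]}=s^1+\dots+s^k,\qquad s^{[0]}=0,\qquad |s|=s^{[K]},\qquad L=E|s_1|>0 .
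\]

A \emph{policy} chooses generation times $0=G_0\le G_1\le\cdots$ with $E[G_i^2]<\infty$. Here $G_i$ is a function of $s_1,\dots,s_{i-1}$ and of independent private randomness. This includes every causal source with full feedback. It also includes sources that are told the service times of packets still in the system. For $K=2$, a policy is \emph{server-blind} if $G_i$ depends only on $Y_1,\dots,Y_{i-1}$ and the private randomness. The remote zero-wait policy of \cite{Kuang} is server-blind, and so is the \emph{periodic} policy $G_i=id$.

Packet $i$ leaves node $k$ at time
\begin{equation}\label{eq:dyn}
D_i^k=\max\{D_i^{k-1},D_{i-1}^k\}+s_i^k,\qquad D_i^0=G_i,\quad D_0^k=0 .
\end{equation}
Let $D_i=D_i^K$, $X_i=G_i-G_{i-1}$ and $T_i=D_i-G_i$. The total waiting time of packet $i$ is $W_i=T_i-|s_i|$. The AoI is $\Delta(t)=t-\max\{G_i:D_i\le t\}$. Integrating between consecutive deliveries gives
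\begin{equation}\label{eq:area}
A_n:=\int_0^{D_n}\Delta(t)\,dt=\sum_{i=1}^n\Big(\frac{X_i^2}{2}+X_iT_i\Big)+\frac{T_n^2}{2}.
\end{equation}
The average AoI is
\begin{equation}
\bar\Delta=\limsup_{n\to\infty}E[A_n]/E[D_n].
\end{equation}
Note that $E[D_n]\ge nL/K\to\infty$. Let $\Delta^*$ be the infimum of $\bar\Delta$ over all policies, and $\Delta_{\rm per}$ the infimum over periodic policies. The period may depend on the service-time distribution.

Two more definitions are needed. For a nonnegative random variable $Z$ with finite variance, let $\beta(Z)$ be the unique nonnegative root of
\begin{equation}\label{eq:beta}
E[(Z-\beta)_+^2]=\beta^2 .
\end{equation}
Since $\beta\ge E(Z-\beta)_+\ge E[Z]-\beta$, we have $\beta(Z)\ge E[Z]/2$. For service vectors $s$ and $\sigma$, define the \emph{no-wait gap}
\begin{equation}\label{eq:gap}
\xi(s,\sigma)=\max_{1\le k\le K}\big(s^{[k]}-\sigma^{[k-1]}\big).
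\end{equation}
This is the delay between consecutive jobs in a no-wait flow shop \cite{Reddi}. It appears for known service times in \cite{GongJ}. We write $\xi$ for $\xi(s,\sigma)$ when $s$ and $\sigma$ are independent copies of $s_1$, and we put $\hat\xi=E[\xi\mid s]$. Then $0<E[\xi]\le L$. For two nodes,
\begin{equation}\label{eq:gap2}
\xi=Y+(S-Y')_+ ,
\end{equation}
where $Y'$ is a copy of $Y$ independent of $(Y,S)$.

\section{Bounds on the Average AoI}
We first state the bounds and compare them with the single-node result of \cite{Sun}. The proofs follow. The last subsection applies the bounds to the choice between local and remote computing.

\subsection{Main Result}
\begin{thm}\label{th:lower}
For two nodes, any joint distribution of $(Y,S)$ and any policy,
\begin{equation}\label{eq:main}
\bar\Delta\ \ge\ E[Y]+E[S]+\beta\big(Y+(S-Y')_+\big).
\end{equation}
\end{thm}

For one node with service time $Z$, the minimum average AoI is $E[Z]+\beta(Z)$, attained by $X_{i+1}=\max\{Z_i,\beta(Z)\}$ \cite{Sun}. Hence \eqref{eq:main} is tight when $Y=0$ or $S=0$. It is also tight when both times are constant, by taking the period $\max\{Y,S\}$. In general, the best policy with one packet in the system achieves $L+\beta(Y+S)$ \cite{ZhuA}. Therefore
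\begin{equation}\label{eq:sandwich}
L+\beta\big(Y+S-\min\{S,Y'\}\big)\ \le\ \Delta^*\ \le\ L+\beta(Y+S).
\end{equation}
The two sides differ only through the overlap of one computation with the next transmission.

Call the service times \emph{positively dependent} if $s_i=\Psi(\omega_i)$, where the $\omega_i$ are iid finite vectors of independent real variables and $\Psi$ is nondecreasing in every coordinate. This covers independent nodes. It also covers transmission and computing times that both grow with a random packet size. Put
\begin{equation}
r_0=\frac{\sqrt{21}-3}{2}\approx0.791,\qquad R=\frac1{r_0}=\frac{3+\sqrt{21}}{6}\approx1.264,
\end{equation}
so that $r_0^2+3r_0=3$.

\begin{thm}\label{th:two}
For two nodes with positively dependent service times,
\begin{equation}\label{eq:two}
\Delta_{\rm per}\le R\big(L+\beta(\xi)\big)-(R-1)E[\min\{S,Y'\}]\le R\,\Delta^* .
\end{equation}
No constant smaller than $R$ bounds $\Delta_{\rm per}/\Delta^*$ for all such distributions. This remains true if periodic policies are replaced by all server-blind policies.
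\end{thm}

\begin{thm}\label{th:many}
For any number of nodes, every policy satisfies $\bar\Delta\ge L+\beta(\hat\xi)$. If the service times at different nodes are independent, then
\begin{equation}
\Delta_{\rm per}\le\tfrac32\big(L+\beta(\hat\xi)\big)\le\tfrac32\,\Delta^* .
\end{equation}
\end{thm}

The nodes in Theorem~\ref{th:many} may all have different distributions. We do not claim that $3/2$ is the best constant.

\subsection{Calculation of the Lower Bounds}
With one node, a source with feedback can avoid all queuing at no cost. In a tandem it cannot, because the waiting time of a packet depends on its own service times at the earlier nodes. We handle this dependence by evaluating all waiting times on one fictitious packet.

For a vector $\sigma$, define
\begin{equation}
H_i(\sigma)=\max_{1\le k\le K}\big(D_i^k-\sigma^{[k-1]}\big),\qquad W_i(\sigma)=\big(H_{i-1}(\sigma)-G_i\big)_+ .
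\end{equation}
Unrolling \eqref{eq:dyn} in $k$ shows that $W_i=W_i(s_i)$. We have $D_i^k\ge D_{i-1}^k$ and $D_i^k\ge G_i+s_i^{[k]}$. Therefore
\begin{equation}\label{eq:step}
M_i(\sigma):=X_{i+1}+W_{i+1}(\sigma)=\max\{X_{i+1},H_i(\sigma)-G_i\}\ge\max\{W_i(\sigma),\xi(s_i,\sigma)\}.
\end{equation}
In the rest of this subsection, $\sigma$ is a copy of $s_1$ that is independent of the whole system.

\begin{lem}\label{lem:ghost}
Let $b=b(\sigma)\ge0$ be bounded, with mean $\bar b$. Suppose that a policy satisfies
\begin{equation}\label{eq:cond}
E[(M_i(\sigma)-b)^2]\ge E[(W_i(\sigma)-b)^2]\qquad\text{for all } i\ge1 .
\end{equation}
Then $\bar\Delta\ge L+\bar b$.
\end{lem}
\begin{IEEEproof}
Both $s_i$ and $\sigma$ are independent of the pair $(X_i,W_i(\cdot))$. Hence $E[X_iT_i]=LE[X_i]+E[X_iW_i(\sigma)]$, and
\[
E\Big[\frac{X_i^2}{2}+X_iT_i\Big]-(L+\bar b)E[X_i]=\frac12E\big[(X_i+W_i(\sigma)-b)^2-(W_i(\sigma)-b)^2\big].
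\]
By \eqref{eq:cond}, the sum of the right side over $i\le n$ is at least $-\frac12E[(W_n(\sigma)-b(\sigma))^2]$. This equals $-\frac12E[(W_n-b(s_n))^2]$. Using \eqref{eq:area} and $T_n=W_n+|s_n|$, we obtain
\begin{align*}
E[A_n]-(L+\bar b)E[D_n]&\ge E\Big[\frac{T_n^2}{2}-\frac{(W_n-b(s_n))^2}{2}-(L+\bar b)T_n\Big]\\
&=E\big[W_n\,\big(|s_n|+b(s_n)-L-\bar b\big)\big]+\text{const},
\end{align*}
where the constant does not depend on $n$. The factor multiplying $W_n$ has mean zero and is independent of $W_n(0)$. Also $0\le W_n(0)-W_n\le|s_n|$. So the last expectation is bounded uniformly in $n$. Dividing by $E[D_n]\to\infty$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:lower}]
We verify \eqref{eq:cond} for the constant $b=\beta=\beta(\xi)$. Let $Y'$ be the first coordinate of $\sigma$, and abbreviate
\[
M=M_i(\sigma),\quad w=W_i(\sigma),\quad \eta=(S_i-Y')_+,\quad \xi=Y_i+\eta,\quad a=(Y_i-\beta)_+ .
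\]
If $w\le\beta$, then $M\ge\xi$ gives
\begin{equation}\label{eq:small}
(M-\beta)^2-(w-\beta)^2\ge(\xi-\beta)_+^2-\beta^2 .
\end{equation}

Now let $u=w-\beta>0$. We first show that $M\ge w+\eta$. If $w=D_{i-1}^1-G_i$, then packet $i$ starts transmission at $G_i+w$, so $M\ge w+\xi\ge w+\eta$. Otherwise $w=D_{i-1}^2-Y'-G_i$, and $D_i^2\ge D_{i-1}^2+S_i$ gives $M\ge w+S_i\ge w+\eta$. Next we show that
\begin{equation}\label{eq:large}
(M-\beta)^2-u^2\ge(\xi-\beta)_+^2-a^2 .
\end{equation}
For $a\ge u$, this follows from $M\ge\xi$. For $a<u$, the left side is at least $(u+\eta)^2-u^2\ge(a+\eta)^2-a^2$, and $a+\eta\ge(\xi-\beta)_+$.

The event $\{w>\beta\}$ is independent of $Y_i$. Moreover $E[a^2]\le E[(\xi-\beta)_+^2]=\beta^2$. Taking expectations in \eqref{eq:small} and \eqref{eq:large},
\[
E[(M-\beta)^2-(w-\beta)^2]\ge\beta^2-P(w\le\beta)\beta^2-P(w>\beta)E[a^2]\ge0 .
\]
Lemma~\ref{lem:ghost} now gives \eqref{eq:main}.
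\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{th:many}]
For each fixed $\sigma$, let $b(\sigma)=\beta(\xi(s_1,\sigma))$. This is at most $\beta(|s_1|)$. Condition on $\sigma$ and on $w=W_i(\sigma)$, which are jointly independent of $s_i$. If $w>b$, then \eqref{eq:step} gives $(M_i(\sigma)-b)^2\ge(w-b)^2$. If $w\le b$, then \eqref{eq:step} and \eqref{eq:beta} show that the conditional mean of $(M_i(\sigma)-b)^2$ is at least $b^2\ge(w-b)^2$. Thus \eqref{eq:cond} holds, and $\bar\Delta\ge L+\bar b$.

By Jensen's inequality, $(\hat\xi-\bar b)_+\le E[(\xi(s,\sigma)-b(\sigma))_+\mid s]$. By Minkowski's integral inequality and \eqref{eq:beta}, the right side has $L^2$ norm at most $E[b(\sigma)]=\bar b$. Hence $E[(\hat\xi-\bar b)_+^2]\le\bar b^2$, that is, $\bar b\ge\beta(\hat\xi)$.
\end{IEEEproof}

\subsection{Calculation of the Upper Bounds}
We use the following standard facts about the D/G/1 queue \cite{KW,Kingman,Marshall}. Let $Z,Z_1,Z_2,\dots$ be iid and nonnegative, with mean $m$ and finite variance $v$. Let $d=m+x$ with $x>0$, and set
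\begin{equation}\label{eq:lindley}
\tilde V_1=0,\qquad \tilde V_{i+1}=(\tilde V_i+Z_i-d)_+ .
\end{equation}
Then $\tilde V_i$ increases in distribution to a limit $V$ with finite mean
\begin{equation}\label{eq:sup}
w_Z(d)=E\Big[\sup_{n\ge0}\sum_{j=1}^n(Z_j-d)\Big].
\end{equation}
Take $V$ independent of $Z$. Then $V'=(V+Z-d)_+$ has the same distribution as $V$, and the idle time $I=(d-V-Z)_+$ satisfies
\begin{equation}\label{eq:king}
E[I]=x,\qquad 2x\,w_Z(d)=v-\Var I .
\end{equation}
In particular $w_Z(d)\le v/(2x)$, which is Kingman's bound.

\begin{lem}\label{lem:reduce}
For any $K$, positively dependent service times and any period $d>E[\xi]$,
\begin{equation}
\bar\Delta\le L+d/2+w_\xi(d).
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $V_1=0$ and $V_{i+1}=(V_i+\xi(s_i,s_{i+1})-d)_+$. By \eqref{eq:gap}, for every $k$,
\[
G_i+V_i+s_i^{[k]}\le G_{i+1}+V_{i+1}+s_{i+1}^{[k-1]} .
\]
Induction on $i$ and $k$ in \eqref{eq:dyn} then gives $D_i^k\le G_i+V_i+s_i^{[k]}$. Hence $W_i\le V_i$.

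Consecutive gaps are dependent. We remove the dependence by the classical rearrangement argument \cite{Lorentz}. Let $\psi\ge0$ be convex, $f$ nonincreasing and $g$ nondecreasing. For all $y$ and $y^*$,
\[
\psi(f(y)+g(y))+\psi(f(y^*)+g(y^*))\le\psi(f(y)+g(y^*))+\psi(f(y^*)+g(y)),
\]
because the arguments on the right have the same sum and are more spread out. Now $V_i$ is nonincreasing in each coordinate of $\omega_i$, while $\xi(s_i,s_{i+1})$ is nondecreasing. Replace these coordinates inside $\xi(s_i,s_{i+1})$ by independent copies, one at a time, conditioning on everything else. This yields
\[
E[\psi(V_i+\xi(s_i,s_{i+1}))]\le E[\psi(V_i+\xi^*)],
\]
where $\xi^*$ is a copy of $\xi$ independent of $V_i$.

If $\varphi\ge0$ is convex and nondecreasing, so are $\psi(y)=\varphi((y-d)_+)$ and $y\mapsto E[\psi(y+\xi^*)]$. By induction, $E[\varphi(V_i)]\le E[\varphi(\tilde V_i)]$ for all such $\varphi$, where $\tilde V_i$ is given by \eqref{eq:lindley} with $Z=\xi$. Thus $E[W_i]\le w_\xi(d)$ and $E[W_n^2]\le E[\tilde V_n^2]$. Finally,
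\[
E[\tilde V_{i+1}^2]-E[\tilde V_i^2]=v+x^2-2xE[\tilde V_i]-E[(d-\tilde V_i-Z_i)_+^2],
\]
which tends to $0$ by \eqref{eq:king}. So $E[T_n^2]=o(n)$. The claim follows from \eqref{eq:area} and $D_n\ge nd$.
\end{IEEEproof}

It remains to relate $w_Z$ to $\beta(Z)$. Kingman's bound is too weak for this, since $v$ also counts unusually short service times. As in Daley's refinement \cite{Daley}, we improve it by bounding $\Var I$ from below.

\begin{lem}\label{lem:scalar}
Let $Z$ have mean $m>0$, and let $\beta=\beta(Z)$.
\begin{itemize}
\item[(i)] If $\beta\le m$, then $w_Z(m+x)\le(2m\beta-m^2)/(2x)$ for every $x>0$ with $x^2\ge2m\beta-m^2$.
\item[(ii)] If $\beta>m$, then $w_Z(m+x)\le x/2$ for $x=(5\beta-m)/4$.
\item[(iii)] For each $r\in(0,4/5]$, there is $x\ge rm$ with
\begin{equation}\label{eq:scalar}
\frac x2+w_Z(m+x)\le\frac{rm}{2}+\frac{2\beta-m}{2r}.
\end{equation}
\end{itemize}
\end{lem}
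\begin{IEEEproof}
Scale so that $m=1$. Let $d=1+x$, $q=P(V>0)$ and $v_0=E[(Z-1)^2;Z\le d]$. On $\{V'>0\}$ we have $I=0$. In particular $q<1$. On the disjoint event $\{V=0,Z\le d\}$ we have $I-x=1-Z$. Hence
\begin{equation}\label{eq:idle}
\Var I\ge qx^2+(1-q)v_0 .
\end{equation}
Let $U=(\beta-Z)_+$. Expanding $E[(Z-\beta)^2]$ and using \eqref{eq:beta} and $U\le\beta$, we get
\begin{equation}\label{eq:U}
v=2\beta-1+E[U^2],\qquad E[U^2]\le\beta\big(\beta-1+E(Z-\beta)_+\big)\le\beta(2\beta-1).
\end{equation}

(i) Here $U\le(1-Z)_+$, so $E[U^2]\le v_0$. By \eqref{eq:U}, also $E[U^2]\le2\beta-1\le x^2$. Thus $\Var I\ge E[U^2]$, and \eqref{eq:king} gives $2xw_Z(d)\le2\beta-1$.

(ii) Write $\beta=1+t$ with $t>0$, so that $x=1+5t/4$ and $d>\beta$. We first bound $v$. Let $u=E(Z-\beta)_+$. Cauchy--Schwarz gives $u^2\le\beta^2P(Z>\beta)$, and $u+\beta P(Z>\beta)\le1$. Therefore $\beta u\le\beta-u^2$. Either $u^2\ge3/8$ or $u<5/8$, and in both cases $\beta u\le\beta-3/8$. By \eqref{eq:U}, $v\le\beta^2+2\beta-11/8$. Equivalently,
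\begin{equation}\label{eq:c0}
2x^2-v\ge c_0:=\tfrac38+t+\tfrac{17}{8}t^2 .
\end{equation}
Let $h=v-v_0=E[(Z-1)^2;Z>d]$ and $z=q/(1-q)$. Combining \eqref{eq:king}, \eqref{eq:idle} and \eqref{eq:c0},
\[
2xw_Z(d)-x^2\le(1-q)(h-x^2)-q(2x^2-v)\le(1-q)(h-x^2-c_0z).
\]
It suffices to prove that $h-x^2\le c_0z$.

Let $p=P(Z>d)$ and $a=E(Z-d)_+$. Since $Z>d$ implies $V'>0$, we have $p\le q\le z$. The variable $V'-V=(Z-d)_+-\min\{V,(d-Z)_+\}$ has mean zero. So $a\le qE(d-Z)_+=q(x+a)$, that is, $a/x\le z$. The identity $(Z-1)^2=(Z-\beta)^2+2t(Z-d)+2tx-t^2$ gives
\[
h\le\beta^2+2ta+(2tx-t^2)p .
\]
Put $\kappa=x^2-\beta^2=t/2+9t^2/16$. Since $a+dp=E[Z;Z>d]\le1$,
\[
h-x^2\le c_1\frac ax+c_2p,\qquad c_1=(2t-\kappa)x,\quad c_2=c_1-t^2-\kappa .
\]
As $c_2\le c_1$, the right side is at most $z\max\{0,c_1,c_1+c_2\}$. Direct expansion gives
\begin{align*}
c_0-c_1&=\tfrac38-\tfrac12t+\tfrac{13}{16}t^2+\tfrac{45}{64}t^3\ \ge\ \tfrac38-\tfrac12t+\tfrac{13}{16}t^2,\\
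c_0-c_1-c_2&=\tfrac38-\tfrac32t+\tfrac{17}{16}t^2+\tfrac{45}{32}t^3\ \ge\ \tfrac38-\tfrac74t+\tfrac{33}{16}t^2,
\end{align*}
where the last step uses $\frac{45}{32}t^3\ge t^3\ge t^2-t/4$. The two quadratics have discriminants $-31/32$ and $-1/32$, so both are positive. This proves (ii).

(iii) If $\beta\le1$, take $x=\max\{r,\sqrt{2\beta-1}\}$. This choice minimizes $x/2+(2\beta-1)/(2x)$ over $x\ge r$, so (i) gives \eqref{eq:scalar}. If $\beta=1+t>1$, take $x=1+5t/4$. By (ii), the left side of \eqref{eq:scalar} is at most $x$. The right side equals $(r+1/r)/2+t/r\ge x$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of \eqref{eq:two}]
Let $m=E[\xi]=L-E[\min\{S,Y'\}]$. Apply Lemma~\ref{lem:reduce} and Lemma~\ref{lem:scalar}(iii) with $Z=\xi$ and $r=r_0$. Since $(1+r_0-R)/2=R-1$,
\[
\Delta_{\rm per}\le L+(R-1)m+R\beta(\xi)=R\big(L+\beta(\xi)\big)-(R-1)(L-m).
\]
The second inequality in \eqref{eq:two} follows from Theorem~\ref{th:lower}.
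\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{th:many}]
Scale so that $E[\xi]=1$, and hence $L\ge1$. Write $\beta=\beta(\xi)$, $\hat\beta=\beta(\hat\xi)\ge1/2$ and $\Gamma=\inf_{d>1}(d/2+w_\xi(d))$. By Lemma~\ref{lem:reduce}, it suffices to prove
\begin{equation}\label{eq:goal}
\Gamma\le L/2+3\hat\beta/2 .
\end{equation}
Kingman's bound and Lemma~\ref{lem:scalar} give
\begin{equation}\label{eq:three}
\Gamma\le\tfrac12+\sqrt{\Var\xi};\qquad \Gamma\le\tfrac12+\sqrt{2\beta-1}\ \text{ if }\beta\le1;\qquad \Gamma\le\tfrac{5\beta+1}{4}\ \text{ if }\beta\ge1 .
\end{equation}

\emph{Step 1: the distance from $\xi$ to $\hat\xi$.} For $j<K$, let $\xi^{(j)}$ be $\xi(s,\sigma)$ with $\sigma^j$ replaced by $0$. Let $\xi_{>j}$ be the no-wait gap of nodes $j+1,\dots,K$ alone. Then \eqref{eq:gap} shows that
\[
0\le\xi^{(j)}-\xi\le\min\{\sigma^j,\xi_{>j}\}.
\]
Indeed, the terms with $k\le j$ are unchanged, and each new term with $k>j$ is the $j$-th term plus a term of $\xi_{>j}$. Let $L_j=\sum_{k>j}E[s^k]$. Clearly $E[\xi_{>j}]\le L_j$. Also $E[\xi_{>j}]\le1$, because $\xi\ge s^{[j]}-\sigma^{[j]}+\xi_{>j}$.

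The Efron--Stein inequality \cite[Thm.~3.1]{BLM} states that $\Var f\le\sum_jE[(f-f_j)^2]$ for a function $f$ of independent variables, whenever $f_j$ does not depend on the $j$-th variable. Apply it to $\sigma$, conditionally on $s$. Since $\sigma^j$ is independent of $\xi_{>j}$,
\begin{equation}\label{eq:ES}
E[(\xi-\hat\xi)^2]\le\sum_{j<K}E[\sigma^j]\min\{1,L_j\}\le\int_0^L\min\{1,y\}\,dy=L-\tfrac12 .
\end{equation}

\emph{Step 2: the distance from $\beta$ to $\hat\beta$.} Let $F_Z(y)=E[(Z-y)_+^2]-y^2$. The function $z\mapsto(z-y)_+^2$ is convex and has a $2$-Lipschitz derivative. Hence \eqref{eq:ES} gives $F_{\hat\xi}\le F_\xi\le F_{\hat\xi}+L-\frac12$. It follows that $\beta\ge\hat\beta$ and $-F_{\hat\xi}(\beta)\le L-\frac12$. Moreover $-F_{\hat\xi}'(y)=2E[\max\{\hat\xi,y\}]\ge2\max\{1,y\}$. Integrating from $\hat\beta$ to $\beta$,
\begin{equation}\label{eq:Phi}
\Phi(\beta)\le\Phi(\hat\beta)+L-\tfrac12,\qquad \Phi(y)=\begin{cases}2y-1,&y\le1,\\ y^2,&y\ge1.\end{cases}
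\end{equation}

\emph{Step 3: the case $\hat\beta\ge1$.} Since $4L^2-5L+25/2>0$, \eqref{eq:Phi} gives $25\beta^2\le(5\hat\beta+2L)^2$. By the third bound in \eqref{eq:three}, $\Gamma\le(5\hat\beta+2L+1)/4$, which implies \eqref{eq:goal}.

\emph{Step 4: the case $\hat\beta=\frac12+t$ with $0\le t<\frac12$.} Now \eqref{eq:goal} reads $\Gamma-\frac12\le\Lambda$, where $\Lambda=L/2+1/4+3t/2$. We have
\[
\Lambda^2=\big(L-\tfrac12\big)+\big(\tfrac L2-\tfrac34\big)^2+\big(\tfrac{3L}{2}+\tfrac34\big)t+\tfrac94t^2 .
\]
If $L\ge3/2$, apply \eqref{eq:U} to $\hat\xi$ to get $\Var\hat\xi\le3t+2t^2$. With \eqref{eq:ES}, this gives $\Var\xi\le\Lambda^2$, and the first bound in \eqref{eq:three} applies.

If $\beta\le1$, then \eqref{eq:Phi} gives $2\beta-1\le2t+L-\frac12\le\Lambda^2$, and the second bound applies.

In the remaining case, $L<3/2$ and $\beta>1$. By the third bound, it suffices that $5\beta\le2L+2+6t$. By \eqref{eq:Phi},
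\[
(2L+2+6t)^2-25\beta^2\ge(3-2L)\big(\tfrac{11}{2}-2L\big)+(24L-26)t+36t^2 .
\]
For $L\ge13/12$, every term on the right is nonnegative. For $1\le L<13/12$, the first term exceeds $2$ and the second exceeds $-1$.
\end{IEEEproof}

\subsection{An example with rare long computations}
Rare, very long service times are the classical extremal case of Kingman's bound \cite{DKT}. The next lemma shows that no server-blind policy can avoid their cost, whatever it learns from the channel.

\begin{lem}\label{lem:example}
Fix $v>0$. Let $E[Y]=\tau$ and $S_i=c(1+BJ_i)$, where the $J_i$ are iid Bernoulli variables with mean $p=v/B^2$, independent of the transmission times. Every server-blind policy satisfies
\[
\bar\Delta\ge(1-o(1))\,\tau+c\big(\tfrac32+\sqrt v-o(1)\big)\qquad\text{as }B\to\infty,
\]
where the $o(1)$ terms depend only on $B$ and $v$.
\end{lem}
\begin{IEEEproof}
Let $N$ be the largest integer with $pN(N+1)\le1$. Put
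\[
q_k=p(1-p)^{k-1},\qquad Q=\sum_{k=1}^Nq_k,\qquad \theta=\sum_{k=1}^Nkq_k\le\tfrac12 .
\]
As $B\to\infty$, we have $N\sim B/\sqrt v$ and $pN\to0$. Hence $Q\to0$, $BQ\to\sqrt v$ and $\theta\to1/2$.

Fix $i>N$ and $k\le N$. With probability $q_k$, the last long computation before packet $i$ belongs to packet $i-k$. In that case $D_i\ge G_{i-k}+S_{i-k}+\dots+S_i$, so
\[
T_i\ge c(B+k+1)-\sum_{j=0}^{k-1}X_{i-j}.
\]
If none of these $N$ events occurs, we use $T_i\ge Y_i+c$. The variables $J_j$ are independent of all generation and transmission times, and $Y_i$ is independent of $X_i$. Therefore
\[
E[X_iT_i]\ge\gamma E[X_i]-\sum_{k=1}^Nq_k\sum_{j=0}^{k-1}E[X_iX_{i-j}],\qquad \gamma=(1-Q)\tau+c(1+BQ+\theta).
\]
Sum over $N<i\le n$ and use $2X_iX_{i-j}\le X_i^2+X_{i-j}^2$. The subtracted terms total at most $\theta\sum_{i\le n}E[X_i^2]$, which the terms $X_i^2/2$ in \eqref{eq:area} absorb. Since $T_n^2/2\ge\gamma T_n-\gamma^2/2$,
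\[
E[A_n]\ge\gamma E[D_n]-\gamma E[G_N]-\gamma^2/2 .
\]
Thus $\bar\Delta\ge\gamma$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of sharpness in Theorem~\ref{th:two}]
It is enough to take an instantaneous channel. Let $Y=0$, $c=1$ and $v=r_0^2$. The policy $G_{i+1}=D_i$ has average AoI $E[S]+E[S^2]/(2E[S])$, which tends to $(3+r_0^2)/2$ as $B\to\infty$. By Lemma~\ref{lem:example}, every server-blind policy has average AoI at least $3/2+r_0-o(1)$. The ratio of these limits is $(3+2r_0)/(3+r_0^2)=R$.
\end{IEEEproof}

\subsection{Back to the computing models}
A \emph{workload} is a nonnegative random variable $C$ with mean $1$ and finite variance. It represents the normalized number of CPU cycles of a packet. The local and remote computing times are $C/\mu_l$ and $C/\mu_s$. The transmission times are iid with mean $1/\mu_t$ and are independent of the workloads. Ref.~\cite{Kuang} compares the two schemes for exponential $C$. We ask at which rates remote computing can match local computing for every $C$. The answer is the region
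\begin{equation}\label{eq:region}
\rho_c\left(1+\frac1{\rho_s}+\frac12\max\Big\{\frac1{\rho_s},\,1+\rho_c\Big\}\right)\le\frac32 .
\end{equation}

\begin{thm}\label{th:region}
Let $\rho_c,\rho_s>0$.
\begin{itemize}
\item[(a)] Suppose that \eqref{eq:region} holds and the transmission time is constant. Then for every workload, some periodic remote policy has average AoI no larger than that of any local policy.
\item[(b)] Suppose that \eqref{eq:region} fails. Then for every transmission-time distribution, there is a workload for which every server-blind remote policy has larger average AoI than zero-wait local computing.
\item[(c)] For exponential transmission times, the conclusion of (a) holds if $\rho_c(3+\rho_c+5/\rho_s)\le3$.
\end{itemize}
\end{thm}
\begin{IEEEproof}
Scale so that $\mu_l=1$. Write $r=\rho_c$, $\tau=E[Y]=\rho_c/\rho_s$ and $\beta=\beta(C)$, so that $S=rC$. Condition \eqref{eq:region} is the pair of inequalities
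\begin{equation}\label{eq:pair}
\tfrac32\tau+r\le\tfrac32,\qquad \tau+\tfrac32r+\tfrac12r^2\le\tfrac32 .
\end{equation}
By Theorem~\ref{th:lower}, every local policy has average AoI at least $1+\beta$. In (a) and (c) we have $r\le r_0<4/5$. So Lemma~\ref{lem:scalar}(iii), applied to $C$, provides $x\ge r$ such that $d_0=r(1+x)$ satisfies
\begin{equation}\label{eq:d0}
\frac{d_0}{2}+w_S(d_0)\le\frac{r+r^2}{2}+\beta-\frac12 .
\end{equation}
Since $d_0\ge r+r^2$, this also gives $w_S(d_0)\le\beta-\frac12$.

(a) Use the period $d=\max\{d_0,\tau\}$. No packet waits for the channel, so $W_i$ follows \eqref{eq:lindley} with $Z=S$. As at the end of the proof of Lemma~\ref{lem:reduce}, $\bar\Delta\le\tau+r+d/2+w_S(d)$. If $d=d_0$, this is at most $\tau+\frac32r+\frac12r^2+\beta-\frac12$. If $d=\tau$, it is at most $\frac32\tau+r+\beta-\frac12$, because $w_S$ is nonincreasing. By \eqref{eq:pair}, both values are at most $1+\beta$.

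(b) Zero-wait local computing has average AoI $1+E[C^2]/2$. If the first inequality in \eqref{eq:pair} fails, take $C=1$. Theorem~\ref{th:lower} and $\beta(\xi)\ge\tau/2$ give $\bar\Delta\ge\frac32\tau+r>\frac32$ for every remote policy.

If the second inequality fails, take $C=(1+BJ)/(1+pB)$, where $J$ is Bernoulli with mean $p=r^2/B^2$. As $B\to\infty$, the local AoI tends to $(3+r^2)/2$. By Lemma~\ref{lem:example}, every server-blind policy has $\bar\Delta\ge\tau+\frac32r+r^2-o(1)$. This is larger for large $B$.

(c) Since $\xi\le Y+S$, formula \eqref{eq:sup} gives $w_\xi(2\tau+d_0)\le w_Y(2\tau)+w_S(d_0)$. Kingman's bound gives $w_Y(2\tau)\le\tau/2$. By Lemma~\ref{lem:reduce} and \eqref{eq:d0}, the period $2\tau+d_0$ achieves
\[
\bar\Delta\le\tfrac52\tau+\tfrac32r+\tfrac12r^2+\beta-\tfrac12\le1+\beta .
\]
\end{IEEEproof}

The region in \cite{Kuang} peaks near $\rho_c=0.37$ and closes as $\rho_s\to1$. The regions in (a) and (c) grow with $\rho_s$, and both boundaries tend to $r_0\approx0.791$. Thus, with a fast enough constant or exponential channel, a server that is $27\%$ faster than the local processor suffices for every workload. A server that is $26\%$ faster does not suffice for a server-blind source, however fast the channel is.

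\section{Numerical Analysis}
We now evaluate the bounds in the exponential model of \cite{Kuang}. The numbers are rounded values of explicit formulas and are not used in any proof.

\subsection{Preliminary analysis}
Let $Y$ and $S$ be independent exponentials with rates $\mu_t=\rho$ and $\mu_s=1$. By memorylessness, $(S-Y')_+$ is a rate-one exponential with probability $\rho/(1+\rho)$, and is zero otherwise. Hence $P(\xi>y)=(e^{-\rho y}-\rho^2e^{-y})/(1-\rho^2)$. Theorem~\ref{th:lower} becomes
\begin{equation}\label{eq:exp}
\bar\Delta\ge\frac1\rho+1+\beta,\qquad \beta^2=\frac{2\big(\rho^{-2}e^{-\rho\beta}-\rho^2e^{-\beta}\big)}{1-\rho^2}.
\end{equation}
At $\rho=1$, the equation is $\beta^2=(4+\beta)e^{-\beta}$. For $\rho<1$, the zero-wait AoI found in \cite{Kuang} is $\rho(2\rho^2-\rho+1)/(1-\rho^2)+2/\rho+1$.

\subsection{Numerical results}
Table~\ref{tab} compares \eqref{eq:exp} with two achievable values. It also lists the one-node bound $L+\max\{\beta(Y),\beta(S)\}$, which applies the formula of \cite{Sun} to the slower node and adds the mean of the other.

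\begin{table}[h]
\centering
\caption{Average AoI for exponential times, in units of $1/\mu_s$}\label{tab}
\begin{tabular}{c|cc|cc}
\hline
$\rho_s$ & One-node bound & Lower bound \eqref{eq:exp} & Upper bound in \eqref{eq:sandwich} & Zero-wait \cite{Kuang}\\
\hline
0.25 & 8.605 & 8.685 & 8.973 & 9.233\\
0.61 & 4.117 & 4.325 & 4.581 & 5.381\\
1 & 2.901 & 3.234 & 3.447 & $\infty$\\
4 & 2.151 & 2.171 & 2.243 & $\infty$\\
\hline
\end{tabular}
\end{table}

At these rates, \eqref{eq:sandwich} determines the optimal AoI to within $7\%$. At $\rho_s=0.61$, the best point of \cite{Kuang}, the zero-wait AoI can be reduced by $14.9\%$ and by no more than about $19.6\%$. Zero-wait local computing has average AoI $2/\mu_l$. So at this transmission rate, the threshold $\rho_c\approx0.37$ can be raised to $0.436$, and no generation policy can raise it beyond $0.463$.

For arbitrary workloads, the boundary of \eqref{eq:region} is $\rho_c\approx0.43$, $0.54$ and $0.71$ at $\rho_s=0.61$, $1$ and $4$. With an exponential channel and $\rho_s=4$, Theorem~\ref{th:region}(c) already covers $\rho_c\le0.61$.

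\section{Conclusions}
We bounded the average AoI of lossless FCFS tandems with iid packets by a single queue whose service time is the no-wait gap. For two nodes, this gives an explicit lower bound for every generation policy. With positively dependent service times, periodic generation is within a factor $1.264$ of that bound, and the factor cannot be lowered. We also characterized the rates at which server-blind offloading can match local computing for every workload over the most favorable channel. Two questions remain open. For three or more independent nodes, we know only that the worst-case ratio $\Delta_{\rm per}/\Delta^*$ lies between $R$ and $3/2$. For the exponential channel, the necessary and sufficient conditions of Theorem~\ref{th:region} meet only as $\rho_s\to\infty$.

\end{document}
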